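\documentclass[10pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{prop}[thm]{\bf Proposition}
\newtheorem{cor}[thm]{\bf Corollary}
\newtheorem{expl}[thm]{\bf Example}
\newtheorem{remark}[thm]{\bf Remark}

\newcommand{\K}{\mathbf{K}}
\newcommand{\WMod}{\mathbf{WMod}}
\newcommand{\id}{\mathbf{id}}
\newcommand{\fix}{\mathsf{fix}\,}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}

\title{\bf An equational characterization of stratified fixed points over lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stratified least fixed point operation on non-monotonic functions is known to satisfy the identities of iteration theories. We prove two converses.

First, consider a cartesian category of complete lattices whose morphisms include the constants and are closed under arbitrary pointwise suprema and infima. Tarski's least fixed point operation extends to all its endomorphisms, subject to the Conway identities, iff no morphism exchanges two elements $a<b$. The extension is unique: it is the ultimate well-founded fixed point of approximation fixed point theory. It satisfies all identities of iteration theories. When the objects are all the products of some set of lattices, the extension exists iff the category is stratified by relations that need not be transitive. Transitivity cannot be required.

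Second, consider the finite products of finitely many finite lattices, with morphisms that include the constants and both lattice operations. Here \emph{every} operation satisfying the Conway identities is the least fixed point operation of a stratification by preorderings with least elements.
\end{abstract}

\section{Introduction}

Recursive definitions involving negation lead to fixed point equations over non-monotonic functions, to which Tarski's theorem \cite{Tarski} does not apply. Two general theories select a solution of such an equation. Approximation fixed point theory \cite{DMT00}, which abstracts from the well-founded semantics of logic programs, encloses the intended solution between a lower and an upper bound. Each endofunction of a complete lattice has a canonical pair of bounds, its ultimate well-founded fixed point \cite{DMT04}. In general the two bounds differ.

The second theory, due to \'Esik and Rondogiannis \cite{ER}, abstracts from the infinite-valued semantics of \cite{RW}. The lattice is equipped with a transfinite sequence of preorderings subject to certain axioms. Every function preserving these preorderings has a least fixed point with respect to the associated lexicographic order. This theorem has been applied to higher-order programs \cite{CER}, and the underlying structures have been analyzed and simplified in \cite{Esrep,CCR}. In these works the stratification is part of the given data.

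The usual laws for transforming recursive definitions are the identities of iteration theories \cite{BE}. The most basic ones are the Conway identities, which justify solving a system of equations by elimination. \'Esik \cite{Es} proved that the stratified least fixed point operation satisfies all identities of iteration theories. Carayol and \'Esik \cite{CE} showed that the well-founded operation does not. This raises the question of which classes of non-monotonic functions admit a fixed point operation obeying these laws, and whether such an operation must come from a stratification.

We answer this question in two settings. In both, the constants and the lattice operations belong to the class, as they do in logic programming.

In the first setting the lattices are arbitrary complete lattices, the class is closed under arbitrary pointwise suprema and infima, and the operation must give the least fixed point of each monotonic function. We show that there is just one obstruction, namely a function that exchanges two elements $a<b$, as classical negation does. In its absence exactly one such operation satisfies the Conway identities. It is the ultimate well-founded fixed point, whose two bounds then agree, and it satisfies all identities of iteration theories (Theorem~\ref{thm-main}). If the lattices are all the products of a set of generators, the obstruction is absent iff the class is stratified by relations that need not be transitive (Theorem~\ref{thm-rep}). Dropping transitivity is unavoidable. It yields a new fixed point theorem, which covers real-valued systems whose solutions are not least fixed points for any partial order.

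In the second setting the lattices are the finite products of finitely many finite lattices, and we assume nothing about the operation except the Conway identities. From the identities alone we construct preorderings for which the operation is the stratified least fixed point (Theorem~\ref{thm-finite}). The strata have least elements, but need not be lattices. In particular, in this setting the Conway identities imply all identities of iteration theories.

As an application, we show that within the first setting every semantics of countable normal programs with an antitonic negation is an image of the infinite-valued semantics (Theorem~\ref{thm-V}).

Some earlier results are close in spirit. Uniqueness theorems for fixed point operations on categories of domains appear in \cite{Simpson,SP}, and the identities of iteration theories are derived from fixed point induction in \cite{Espark}. These results on ordered structures concern monotonic functions. Finite models combining least and greatest fixed points level by level were constructed in \cite{SW}. Our non-transitive relations resemble the generalized metrics that give a common treatment of order-preserving and non-expansive maps in \cite{JMP}. For transitive stratifications, the validity of the identities is due to \cite{Es}, which also covers models whose morphisms are not closed under infima. Such models are outside the scope of our converses.

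The sections are arranged as follows. Section~\ref{sec-cat} introduces the categories and the identities, and Section~\ref{sec-split} collects facts about well-founded fixed points. Section~\ref{sec-ext} proves existence and uniqueness. Section~\ref{sec-weak} treats non-transitive stratifications, Section~\ref{sec-finite} finite lattices, and Section~\ref{sec-V} logic programs.

\emph{Some notation.} We write $gf$ for the composite of $f$ and $g$, and $fx$ for function application. The least fixed point of a monotonic function $f$ over a complete lattice is denoted $\mu f$ or $\mu x.fx$. We often use that $fy\le y$ implies $\mu f\le y$. For $a\le b$, the image of the interval $[a,b]$ under $f$ is $f[a,b]$. The diagonal $L\to L^n$ is denoted $\Delta$.

\section{Lattice categories}
\label{sec-cat}

A \emph{lattice category} $\K$ is a category whose objects are complete lattices, possibly with further structure, and whose morphisms are functions, \emph{not necessarily monotonic}, such that
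\begin{itemize}
\item $\K$ has finite direct products, with the usual projections and tupling,
\item every constant function between objects is a morphism,
\item $\vee,\wedge: L\times L\to L$ are morphisms for each object $L$.
\end{itemize}
We call $\K$ \emph{saturated} if the pointwise supremum and infimum of any set of morphisms $L\to L'$ are morphisms. For example, all monotonic functions between complete lattices form a saturated lattice category, and so do all functions.

A \emph{dagger} on $\K$ assigns to each endomorphism $f:L\to L$ an element $f^\dagger\in L$, also written $\fix x.fx$, in such a way that $y\mapsto \fix x.f(x,y)$ is a morphism for every morphism $f:L\times L'\to L$. Since the constants are morphisms, this is the same as an external dagger operation satisfying the parameter identity, in the terminology of \cite{BEccc,Es}. Identities can thus be checked for each value of the parameters separately, and we state them without parameters.

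\medskip
\emph{Composition identity}
$$(gf)^\dagger=g\bigl((fg)^\dagger\bigr),\qquad f:L\to L',\quad g:L'\to L.$$

\emph{Double dagger identity}
$$\fix y.\,\fix x.f(x,y)=\fix x.f(x,x),\qquad f:L\times L\to L.$$

\emph{Weak functoriality}
$$f\Delta=\Delta g\ \Rightarrow\ f^\dagger=\Delta(g^\dagger),\qquad f:L^n\to L^n,\quad g:L\to L,\quad n\ge 1.$$

A \emph{Conway dagger} is a dagger satisfying the first two identities. Taking $f=\id$ in the composition identity shows that $g^\dagger$ is a fixed point of $g$. A weakly functorial Conway dagger satisfies all identities of iteration theories, see \cite{BE,Es}.

We call a dagger \emph{conservative} if $f^\dagger=\mu f$ for every monotonic endomorphism $f$. Any dagger that always selects a minimal fixed point is conservative.

A \emph{flip} is an endomorphism $f:L\to L$ such that $fa=b$ and $fb=a$ for some $a<b$ in $L$. Classical negation, Kleene's three-valued negation and the function $1-x$ on $[0,1]$ are flips.

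\section{Splittings and well-founded fixed points}
\label{sec-split}

The notions of this section come from approximation fixed point theory \cite{DMT00,DMT04} and go back to the alternating fixed point of \cite{Gelder}. We need in addition that the constructions can be carried out inside a saturated category.

A \emph{splitting} of a function $f:L\to L'$ between complete lattices is a function $F:L\times L\to L'$ that is monotonic in its first argument, antitonic in its second, and satisfies $F(x,x)=fx$. Define
$$A_f(x,y)=\bigvee_{d\le x}\ \bigwedge_{c\le y}f(d\vee c).$$

\begin{lem}
\label{lem-split}
The function $A_f$ is a splitting of $f$. If $x\le y$, then
$$A_f(x,y)=\bigwedge f[x,y],\qquad A_f(y,x)=\bigvee f[x,y],$$
and $F(x,y)\le A_f(x,y)$ for every splitting $F$ of $f$.
\end{lem}

{\sl Proof.}
The monotonicity conditions are clear. Let $x\le y$. The term of $A_f(x,y)$ indexed by $d$ is $\bigwedge f[d,y]$, which is greatest when $d=x$. The term of $A_f(y,x)$ indexed by $d\le y$ is at most $f(d\vee x)$, and it equals $fd$ when $d\in[x,y]$. This proves both formulas, and so $A_f(x,x)=fx$. Finally, $F(x,y)\le F(t,t)=ft$ for all $t\in[x,y]$.
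\eop

\begin{lem}
\label{lem-closure}
Let $\K$ be a saturated lattice category.
\begin{enumerate}
\item If $f:L\times L''\to L'$ is a morphism, then so is $(x,y,p)\mapsto A_{f(-,p)}(x,y)$.
\item If a morphism $g:L\times L'\to L$ is monotonic in its first argument, then $y\mapsto\mu x.g(x,y)$ is a morphism.
\end{enumerate}
\end{lem}

{\sl Proof.}
The first function is $\bigvee_{d\in L}\bigwedge_{c\in L}f((d\wedge x)\vee(c\wedge y),p)$. For the second, put $g_\alpha y=\bigvee_{\beta<\alpha}g(g_\beta y,y)$. Each $g_\alpha$ is a morphism, and $g_\alpha y=\mu x.g(x,y)$ for all $y$ once the cardinality of $\alpha$ exceeds that of $L$.
\eop

Let $F$ be a splitting of $f:L\to L$. Its \emph{stable function} is the antitonic function
$$S_F\,y=\mu x.F(x,y).$$
We call $z$ \emph{$F$-stable} if $S_Fz=z$. Every $F$-stable element is a fixed point of $f$. Conversely, if $fz=z$ then $S_Fz\le z$.

For any antitonic $S:L\to L$, the function $S$ restricts to an order-reversing involution of the set of fixed points of $SS$. Hence
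\begin{equation}
\label{eq-ab}
a=\mu(SS)\quad\mbox{and}\quad b=Sa
\end{equation}
are the least and the greatest fixed point of $SS$, and $Sb=a$. When $S=S_{A_f}$, we denote these elements by $a_f$ and $b_f$.

The pair $(a_f,b_f)$ is the \emph{ultimate well-founded fixed point} of $f$. Indeed, the latter is defined in \cite{DMT04} as the widest interval $[a,b]$ such that $a$ is the least fixed point of $x\mapsto\bigwedge f[x,b]$ on $[\bot,b]$ and $b$ is the least fixed point of $x\mapsto\bigvee f[a,x]$ on $[a,\top]$. By Lemma~\ref{lem-split}, the first condition says that $a=Sb$. It gives $Sa\ge Sb=a$, so that the second condition says that $b=Sa$. We call the ultimate well-founded fixed point \emph{exact} if $a_f=b_f$.

\begin{lem}
\label{lem-stable}
If $z$ is $F$-stable for some splitting $F$ of $f:L\to L$, then $a_f\le z\le b_f$.
\end{lem}

{\sl Proof.}
Let $s=S_{A_f}z$. Then $s\le z$, so $F(s,z)\le A_f(s,z)=s$ and $z=S_Fz\le s$. Thus $z$ is a fixed point of $S_{A_f}$.
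\eop

\section{Extensions of the least fixed point operation}
\label{sec-ext}

\begin{thm}
\label{thm-main}
The following are equivalent for a saturated lattice category $\K$.
\begin{enumerate}
\item[(i)] $\K$ has a conservative dagger satisfying the composition identity.
\item[(ii)] $\K$ contains no flip.
\item[(iii)] The ultimate well-founded fixed point of every endomorphism is exact.
\item[(iv)] $\K$ has a conservative, weakly functorial Conway dagger.
\end{enumerate}
When these conditions hold, $\K$ has exactly one conservative Conway dagger, namely $f^\dagger=a_f=b_f$.
\end{thm}

{\sl Proof.}
Clearly (iv) implies (i). We show next that both (i) and (iii) imply (ii). Suppose that $f$ exchanges $a<b$. Let $\rho x=(x\vee a)\wedge b$ and
$$hy=\bigwedge_{c\in L}\rho f\rho(c\wedge y).$$
Then $h$ is an antitonic morphism with values in $[a,b]$, and $ha=b$, $hb=a$. Hence $\mu(hh)=a$. Under (i) we would have $a=(hh)^\dagger=h((hh)^\dagger)=b$. Also $A_h(x,y)=hy$, so that $(a_h,b_h)=(a,b)$, which contradicts (iii).

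Assume (ii) from now on. Let $f$ be an endomorphism and let $F$ be a splitting of $f$ that belongs to $\K$. By Lemma~\ref{lem-closure}, $S_F$ is a morphism. It exchanges the two elements in (\ref{eq-ab}), so they are equal and $F$-stable. The case $F=A_f$ proves (iii).

Define $f^\dagger=a_f$. This is a dagger by Lemma~\ref{lem-closure}. The preceding paragraph and Lemma~\ref{lem-stable} give two principles.
\begin{enumerate}
\item[(A)] If $z$ is $F$-stable for some splitting $F$ of $f$, then $z=f^\dagger$.
\item[(B)] If a splitting $F$ of $f$ belongs to $\K$, then $f^\dagger$ is $F$-stable and equals $\mu(S_FS_F)$.
\end{enumerate}
If $f$ is monotonic, then $\mu f$ is stable for the splitting $(x,y)\mapsto fx$. Thus the dagger is conservative.

\emph{The composition identity.} Let $f:L\to L'$ and $g:L'\to L$, and put $F=A_f$ and $G=A_g$. The endomorphism $k(x,y)=(gy,fx)$ of $L\times L'$ has the splitting
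$$H((x,y),(x',y'))=(G(y,y'),F(x,x')).$$
Let $z=(gf)^\dagger$ and $w=fz$. Since $k$ fixes $(z,w)$, the pair $(s,t)=S_H(z,w)$ satisfies $(s,t)\le(z,w)$. Moreover, $s=G(t,w)$ and $t=F(s,z)$. Since $F(z,s)\ge F(z,z)=w$, we have
$$G(F(s,z),F(z,s))\le G(t,w)=s.$$
Now $(x,x')\mapsto G(F(x,x'),F(x',x))$ is a splitting of $gf$ in $\K$, so (B) gives $z\le s$. Hence $(s,t)=(z,w)$, and $k^\dagger=(z,fz)$ by (A). The symmetric argument gives $k^\dagger=(gz',z')$ for $z'=(fg)^\dagger$. Therefore $z=gz'$.

\emph{The double dagger identity.} Let $f:L\times L\to L$ and $gy=\fix x.f(x,y)$. Write $F(x,y;x',y')=A_f((x,y),(x',y'))$, and define
\begin{eqnarray*}
R(x',y,y')&=&\mu x.F(x,y;x',y'),\\
G(y,y')&=&\mu a.R(R(a,y',y),y,y').
\end{eqnarray*}
The morphism $R$ is monotonic in its second argument and antitonic in the other two. Hence $G$ is a well-defined morphism, monotonic in $y$ and antitonic in $y'$. For fixed $y$, the function $R(-,y,y)$ is the stable function of a splitting of $f(-,y)$ in $\K$. By (B), $R(gy,y,y)=gy$ and $G(y,y)=gy$. So $G$ is a splitting of $g$.

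Let $w=g^\dagger$. Then $gw=w$, whence $f(w,w)=w$ and $R(w,w,w)=w$. Put $s=\mu x.F(x,x;w,w)$, so that $s\le w$. Then $R(s,w,s)\ge R(w,w,w)=w$, and therefore
$$R(R(s,w,s),s,w)\le R(w,s,w)=\mu x.F(x,s;w,w)\le s.$$
It follows that $G(s,w)\le s$. Since $w$ is $G$-stable by (B), we get $w\le s$. Thus $w$ is stable for the splitting $(x,x')\mapsto F(x,x;x',x')$, and $w=\fix x.f(x,x)$ by (A).

\emph{Weak functoriality.} Let $f\Delta=\Delta g$ and $w=g^\dagger$. Let $G(x,y)$ be the infimum of the $n$ components of $A_f(\Delta x,\Delta y)$. Then $G$ is a splitting of $g$ in $\K$. Since $f$ fixes $\Delta w$, the element $s=S_{A_f}(\Delta w)$ satisfies $s\le\Delta w$. Let $t$ be the infimum of the components of $s$. From $A_f(\Delta t,\Delta w)\le A_f(s,\Delta w)=s$ we get $G(t,w)\le t$, so that $w\le t$ by (B). Hence $s=\Delta w$, and $f^\dagger=\Delta w$ by (A). This completes the proof of (iv).

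\emph{Uniqueness.} For any conservative Conway dagger,
$$f^\dagger=\fix x.A_f(x,x)=\fix y.\,\fix x.A_f(x,y)=(S_{A_f})^\dagger .$$
Thus $f^\dagger$ is $A_f$-stable, and it lies between $a_f$ and $b_f=a_f$.
\eop

\section{Weak models and the representation theorem}
\label{sec-weak}

We now describe the categories without flips. Fix an ordinal $\kappa$. Given binary relations $(\sqsubseteq_\alpha)_{\alpha<\kappa}$ on a set, write
\begin{itemize}
\item $x=_\alpha y$ if $x\sqsubseteq_\alpha y$ and $y\sqsubseteq_\alpha x$,
\item $x\approx_\alpha y$ if $x=_\beta y$ for all $\beta<\alpha$, where $\alpha\le\kappa$,
\item $x\sqsubseteq y$ if $x\approx_\alpha y$ implies $x\sqsubseteq_\alpha y$, for every $\alpha<\kappa$.
\end{itemize}
A \emph{weak model} is a complete lattice with such relations that satisfies the following axioms for all $\alpha<\kappa$.

\medskip
\emph{W1. If $x\sqsubseteq_\alpha y$, then $x\approx_\alpha y$.}

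\emph{W2. If $x\approx_\kappa y$, then $x=y$.}

\emph{W3. If $x_i\sqsubseteq_\alpha y_i$ for all $i\in I$, then $\bigvee_i x_i\sqsubseteq_\alpha\bigvee_i y_i$ and $\bigwedge_i x_i\sqsubseteq_\alpha\bigwedge_i y_i$.}

\emph{W4. If $x\le y$ and $x\approx_\alpha y$, then $x\sqsubseteq_\alpha y$.}
\medskip

These are, in order, the axioms Ax1, Ax2, Ax5 with its dual, and Ax7 of \cite{Es}. The difference is that we do not require the relations to be transitive. They are reflexive by W4 and induction. Axiom W3 also holds for each $\approx_\alpha$, and $\sqsubseteq$ is antisymmetric by W2. From W3 and W4 we get
\begin{equation}
\label{eq-meet}
x\approx_\alpha y\ \Rightarrow\ x\wedge y\sqsubseteq_\alpha y .
\end{equation}

Let $\WMod_\kappa$ be the category of weak models and functions preserving every $\sqsubseteq_\alpha$. It has all direct products, with the relations defined pointwise. By W3, it is a saturated lattice category.

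\begin{thm}
\label{thm-weak}
The category $\WMod_\kappa$ contains no flip. Hence the ultimate well-founded fixed point is a conservative, weakly functorial Conway dagger on it. Moreover, $fy\le y$ implies $f^\dagger\sqsubseteq y$ for every endomorphism $f$.
\end{thm}

{\sl Proof.}
Suppose that $f$ exchanges $a\le b$. If $a\approx_\alpha b$, then $a\sqsubseteq_\alpha b$ by W4, and applying $f$ gives $a=_\alpha b$. By induction $a\approx_\kappa b$, so $a=b$. Thus Theorem~\ref{thm-main} applies.

Let $z=f^\dagger$, $fy\le y$ and $z\approx_\alpha y$. The set $\{s\le z: s\sqsubseteq_\alpha y\}$ is nonempty by (\ref{eq-meet}), so by W3 it has a greatest element $t$. Then
$$(ft\wedge z)\vee t\ \sqsubseteq_\alpha\ (fy\wedge z)\vee y=y,$$
whence $ft\wedge z\le t$. So $A_f(t,z)\le ft\wedge fz\le t$. Since $z$ is $A_f$-stable, $z\le t$. Thus $z=t\sqsubseteq_\alpha y$.
\eop

A \emph{model} in the sense of \cite{ER} is a complete lattice with preorderings $\sqsubseteq_\alpha$ satisfying W1, W2 and two further conditions. First, each $=_\alpha$-class is closed under nonempty suprema. Second, for each subset $X$ of an $\approx_\alpha$-class $C$, the set $Y$ of $\sqsubseteq_\alpha$-upper bounds of $X$ in $C$ has an element that is both $\le$-least and $\sqsubseteq_\alpha$-least. By the fixed point theorem of \cite{ER}, every endofunction of a model that preserves all $\sqsubseteq_\alpha$ has a least fixed point with respect to the partial order $\sqsubseteq$. This is its \emph{stratified least fixed point}.

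\begin{cor}
\label{cor-agree}
A weak model with transitive relations is a model, and the stratified least fixed point of each of its endomorphisms is the ultimate well-founded fixed point. In particular, it depends only on the function and the lattice order.
\end{cor}

{\sl Proof.}
By W3, the classes of $=_\alpha$ and $\approx_\alpha$ are closed under nonempty suprema and infima. The set $Y$ above contains $\bigvee C$ by W4. So it contains $\bigwedge Y$ by W3, and this element is $\sqsubseteq_\alpha$-least in $Y$ by W4. Finally, $f^\dagger$ is a $\sqsubseteq$-least fixed point by Theorem~\ref{thm-weak}.
\eop

We now prove the converse of Theorem~\ref{thm-weak}.

\begin{thm}
\label{thm-rep}
Let $\K$ be a saturated lattice category with all direct products, in which every object is a product of members of a set $\mathcal G$ of objects. Then the conditions of Theorem~\ref{thm-main} are equivalent to the following one.
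\begin{enumerate}
\item[(v)] For some $\kappa$, the objects can be made into weak models, with pointwise relations on products, so that every morphism of $\K$ preserves every $\sqsubseteq_\alpha$.
\end{enumerate}
In that case the unique conservative Conway dagger of $\K$ is the restriction of the dagger of $\WMod_\kappa$.
\end{thm}

{\sl Proof.}
By Theorem~\ref{thm-weak}, (v) implies (ii), and both daggers are then the ultimate well-founded fixed point.

Assume (ii). We define the relations on all objects by recursion on $\alpha$. Suppose that the relations $\sqsubseteq_\beta$, $\beta<\alpha$, are pointwise on products and are preserved by all morphisms. Let
$$J_\alpha=\{(L,a,b): L\in\mathcal G,\ a\le b \mbox{ in } L,\ a\approx_\alpha b\},\qquad X_\alpha=\prod_{(L,a,b)\in J_\alpha}L .$$
Let $u_\alpha,v_\alpha\in X_\alpha$ have the components $a$ and $b$, respectively, at the index $(L,a,b)$. Thus $u_\alpha\le v_\alpha$ and $u_\alpha\approx_\alpha v_\alpha$. For elements $x,y$ of any object $L$, define
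$$x\sqsubseteq_\alpha y\quad\mbox{iff}\quad gu_\alpha=x\ \mbox{ and }\ gv_\alpha=y\ \mbox{ for some morphism } g:X_\alpha\to L.$$

These relations are preserved by all morphisms, by composition. They are pointwise on products, by tupling. Axiom W1 holds because $g$ preserves $\approx_\alpha$, and W3 holds because $\K$ is saturated. For $L\in\mathcal G$, axiom W4 is witnessed by a projection of $X_\alpha$, and it is inherited by products.

The sets $J_\alpha$ decrease, so $J_\kappa=J_{\kappa+1}$ for some $\kappa>0$. Then $u_\kappa\approx_{\kappa+1}v_\kappa$, and in particular $v_\kappa\sqsubseteq_\kappa u_\kappa$. By definition, some endomorphism of $X_\kappa$ exchanges $u_\kappa$ and $v_\kappa$. Since there is no flip, $u_\kappa=v_\kappa$. Now if $x\approx_\kappa y$ in some $L\in\mathcal G$, then $(L,x\wedge y,x)$ and $(L,x\wedge y,y)$ belong to $J_\kappa$, so $x=y$. Thus W2 holds on $\mathcal G$, and hence on all objects.
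\eop

The next example shows that transitivity cannot be added to (v).

\begin{expl}
\label{expl-real}
{\rm
Let $L=[-1,1]$ and $\kappa=\omega$, and define
$$x\sqsubseteq_n y\quad\mbox{iff}\quad x-y\le 2^{-n}\ \mbox{ and }\ y-x\le 2^{1-n}.$$
Then $x\approx_n y$ iff $|x-y|\le 2^{1-n}$, and $L$ is a weak model. The morphisms between powers of $L$ include suprema, infima, convex combinations and the negation $x\mapsto -x/2$. So Theorem~\ref{thm-weak} solves all systems of equations built from these operations and constants.

Let $\varepsilon=1/4$ and consider the following points of $L^3$:
$$p^0=p^3=(0,0,0),\qquad p^1=(2\varepsilon,-\varepsilon,-\varepsilon),\qquad p^2=(\varepsilon,\varepsilon,-2\varepsilon).$$
From $p^{j-1}$ to $p^j$, the $j$th coordinate rises by $2\varepsilon$ and the other two fall by $\varepsilon$. Let $s_j:L\to L^3$ map $t$ to the point of the segment from $p^{j-1}$ to $p^j$ whose $j$th coordinate is nearest to $t$. This is a morphism. If $\pi_j$ is the $j$th projection, then $\pi_js_j$ is monotonic with least fixed point $\pi_jp^{j-1}$. By the composition identity, $(s_j\pi_j)^\dagger=p^{j-1}$. But $p^j$ is also a fixed point of $s_j\pi_j$.

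A partial order on $L^3$ for which the dagger always gives the least fixed point would therefore have the cycle $p^0,p^1,p^2,p^0$. So there is no such order. By Corollary~\ref{cor-agree}, the full subcategory of $\WMod_\omega$ on the powers of $L$ does not satisfy (v) with transitive relations.
}
\end{expl}

Cartesian closure and the abstraction identity of \cite{BEccc}, established for categories of models in \cite{CER,Es}, survive the loss of transitivity. However, the relations on function spaces can no longer be defined pointwise.

\begin{prop}
\label{prop-ccc}
The category $\WMod_\kappa$ is cartesian closed. It satisfies the abstraction identity: if $f:L\times L'\to L$ is a morphism and $\Phi$ is the endomorphism of the exponential $(L'\to L)$ given by $(\Phi h)y=f(hy,y)$, then $\Phi^\dagger y=\fix x.f(x,y)$ for all $y$.
\end{prop}

{\sl Proof.}
Let $(L'\to L)$ be the set of morphisms, with pointwise suprema and infima. By recursion on $\alpha$, let $g\sqsubseteq_\alpha h$ iff $g\approx_\alpha h$ and $gx\sqsubseteq_\alpha hy$ whenever $x\sqsubseteq_\alpha y$. Axioms W1 and W2 are immediate, and W3 follows by induction.

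For W4, let $g\le h$, $g\approx_\alpha h$ and $x\sqsubseteq_\alpha y$. Then $x\approx_\alpha y$, so $gx\approx_\alpha hy$, and $gx\wedge hy\sqsubseteq_\alpha hy$ by (\ref{eq-meet}). Taking the supremum with $gx\sqsubseteq_\alpha gy$ gives $gx\sqsubseteq_\alpha hy$.

Evaluation is a morphism by definition. If $k:L''\times L'\to L$ is a morphism, then $z\mapsto k(z,-)$ preserves each $\sqsubseteq_\alpha$, by W1 and induction. So we have an exponential.

Finally, let $h_0y=\fix x.f(x,y)$. By Lemma~\ref{lem-closure}, the formula $\Psi(h,k)y=A_{f(-,y)}(hy,ky)$ defines a splitting $\Psi$ of $\Phi$. Since $\Phi h_0=h_0$, the function $s=S_\Psi h_0$ satisfies $s\le h_0$. Each $sy$ is a fixed point of $A_{f(-,y)}(-,h_0y)$, whose least fixed point is $h_0y$. Hence $s=h_0$, and $\Phi^\dagger=h_0$ by (A).
\eop

\section{Finite lattices}
\label{sec-finite}

In this section $\K$ is a lattice category whose objects are the finite products of finitely many finite lattices. We no longer assume that the dagger is conservative.

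A \emph{finite stratification} of $\K$ consists of an integer $\kappa$ and \emph{preorderings} $\sqsubseteq_i$, $i<\kappa$, on each object, such that
\begin{itemize}
\item all morphisms preserve each $\sqsubseteq_i$,
\item W1 and W2 hold,
\item each $\approx_i$-class has a $\sqsubseteq_i$-least element.
\end{itemize}
The preorderings are then pointwise on products. This follows from the first condition and transitivity, since the projections and the insertions $x\mapsto(x,b)$ and $y\mapsto(a,y)$ are morphisms.

\begin{thm}
\label{thm-finite}
Let the objects of a lattice category $\K$ be the finite products of finitely many finite lattices. The following are equivalent for a dagger on $\K$.
\begin{enumerate}
\item[(i)] It is a Conway dagger.
\item[(ii)] It is a weakly functorial Conway dagger.
\item[(iii)] There is a finite stratification of $\K$ such that, for every endomorphism $f$, the element $f^\dagger$ is a fixed point of $f$, and $fv\sqsubseteq v$ implies $f^\dagger\sqsubseteq v$.
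\end{enumerate}
\end{thm}

Until the proof of the theorem, we fix a Conway dagger on $\K$. We first construct the preorderings. The use of two-element retracts and the maps between them is borrowed from tame congruence theory \cite{HM}.

A \emph{cover} is a two-element interval $c=[a,b]$ of an object $L$. The morphism $\pi_cx=(x\vee a)\wedge b$ retracts $L$ onto $c$. The dagger orients the cover: put $c^0=\pi_c^\dagger$, and let $c^1$ be the other element of $c$.

Write $c\leadsto d$ if some morphism maps the cover $c$ onto the cover $d$. This is a preordering of the covers of all objects. Each cover of a product is equivalent to a cover of a factor, so there are finitely many equivalence classes. Number them $0,\ldots,\kappa-1$ so that $c\leadsto d$ implies that the number of $c$ is at most that of $d$. We call this number the \emph{level} of a cover.

\begin{lem}
\label{lem-orient}
If a morphism $g$ maps a cover $c$ onto a cover $d$ of the same level, then $gc^0=d^0$.
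\end{lem}

{\sl Proof.}
Let $h$ map $d$ onto $c$, and put $g'=\pi_dg\pi_c$ and $h'=\pi_ch\pi_d$. The morphism $h'g'$ has image $c$ and permutes $c$. As it has a fixed point, it is the identity on $c$. So $h'g'=\pi_c$, and likewise $g'h'=\pi_d$. The composition identity gives $d^0=g'c^0=gc^0$.
\eop

Call a pair $(x,y)$ an \emph{$i$-step} if either $\{x,y\}$ is a cover of level greater than $i$, or $(x,y)=(c^0,c^1)$ for a cover $c$ of level $i$. Let $\sqsubseteq_i$ be the reflexive transitive closure of the set of $i$-steps.

\begin{lem}
\label{lem-pre}
The preorderings $\sqsubseteq_i$ are preserved by all morphisms and satisfy W1 and W2. If $c$ has level $i$, then $c^1\not\sqsubseteq_ic^0$. If $\{x,y\}$ is a cover with $x\approx_iy$, then $x$ and $y$ are $\sqsubseteq_i$-comparable.
\end{lem}

{\sl Proof.}
Let $(x,y)$ be an $i$-step and $g$ a morphism. Walk along covers from $gx$ up to $gx\vee gy$, and then down to $gy$. If $(s,t)$ is a move of this walk and $d=\{s,t\}$, then $\pi_dgx=s$ and $\pi_dgy=t$. Thus $\{x,y\}\leadsto d$, and $d$ has level at least $i$. If its level is $i$, then so is that of $\{x,y\}$, and $s=d^0$ by Lemma~\ref{lem-orient}. So each move is an $i$-step, and $gx\sqsubseteq_igy$.

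If $i<j$, then every $j$-step and its reverse are $i$-steps. This gives W1.

Suppose that $c$ has level $i$ and $c^1\sqsubseteq_ic^0$. Then $\pi_c$ maps some $i$-step $(x,y)$ to $(c^1,c^0)$. Since $\{x,y\}\leadsto c$, the cover $\{x,y\}$ has level $i$. This contradicts Lemma~\ref{lem-orient}.

Consequently, a closed path of $i$-steps uses only covers of level greater than $i$. For $i=\kappa-1$ this gives W2. Also, a cover with $\approx_i$-related ends has level at least $i$, which proves the last claim.
\eop

The main task is to show that the dagger is determined by these preorderings. We use the lattice polynomials
\begin{eqnarray*}
r(x,y,z)&=&(x\vee(y\wedge z))\wedge(y\vee z),\\
m(x,y,z)&=&(x\wedge y)\vee(x\wedge z)\vee(y\wedge z).
\end{eqnarray*}
Both are majority operations: if two arguments equal $t$, then the value is $t$. Moreover, $r(-,y,z)$ is a retraction onto the interval $B(y,z)=[y\wedge z,y\vee z]$.

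\begin{lem}
\label{lem-maj}
For $q\in\{r,m\}$ and morphisms $f,g:L\to L$,
$$\fix x.\,q(fx,f^\dagger,gx)=f^\dagger .$$
\end{lem}

{\sl Proof.}
Let $k(x,y)=q(fx,fy,gx)$, so that $k(x,x)=fx$. By the double dagger identity, $f^\dagger$ is a fixed point of $y\mapsto\fix x.k(x,y)$. Now use $f(f^\dagger)=f^\dagger$.
\eop

\begin{prop}
\label{prop-park}
Let $f:L\to L$ be a morphism. If $v\approx_if^\dagger$ and $fv\sqsubseteq_iv$, then $f^\dagger\sqsubseteq_iv$.
\end{prop}

{\sl Proof.}
Fix $L$ and $i$, and write $\preceq$ for $\sqsubseteq_i$ and $\equiv$ for $=_i$. Since $r$ preserves $\preceq$, we have the following rule, which we use throughout. If two of $x,y,z$ are $\preceq t$, then $r(x,y,z)\preceq t$, and similarly for $\succeq$.

Suppose that the claim fails. Choose a counterexample $(f,v)$ for which the interval $B=B(u,v)$, where $u=f^\dagger$, has the fewest elements. As $\approx_i$ is a lattice congruence, $B$ lies in one $\approx_i$-class. We will turn $f$ into a retraction onto two elements whose dagger disagrees with the orientation of a cover.

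\emph{Step 1. We may assume that $f$ maps $L$ into $B$ and that $v\preceq t\preceq u$ for all $t\in B$.}

The morphism $Hy=\fix x.\,r(fx,y,v)$ maps $B$ into $B$. We have $Hv=v$, and $Hu=u$ by Lemma~\ref{lem-maj}. Since $u\not\preceq v$, there is a cover $\{y,y'\}$ in $B$ with $Hy\not\preceq v$ and $Hy'\preceq v$. By Lemma~\ref{lem-pre}, $Hy$ and $Hy'$ are $\preceq$-comparable. Hence $w=Hy'$ satisfies $w\preceq Hy$.

The morphism $f'x=r(fx,y,v)$ maps $L$ into $B$, has dagger $Hy$, and satisfies $f'v\preceq v$. So $(f',v)$ is a counterexample, and $B(Hy,v)=B$ by minimality. Replace $f$ by $f'$ and $u$ by $Hy$.

Each $t\in B$ equals $r(t,u,v)$, so every common $\preceq$-lower bound of $u$ and $v$ is $\preceq t$. Now $w$ is such a bound. So is $fw$, since $fw\preceq fu=u$ and $fw\preceq fv\preceq v$. As $w\in B$, we get $fw\preceq w$. Also $u\not\preceq w$. Thus $(f,w)$ is a counterexample, and $B(u,w)=B$. Replace $v$ by $w$. Then $v\preceq u$, and $t=r(t,u,v)$ gives $v\preceq t\preceq u$ for all $t\in B$.

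\medskip
Let $U=\{t\in B:t\equiv u\}$ and $W=\{t\in B:t\equiv v\}$. These are disjoint sublattices.

\emph{Step 2. There is a morphism $g$ with $g^\dagger=u$ that maps $L$ into $U\cup W$, $U$ into $U$, and $W$ into $W$.}

Let $\rho x=r(x,u,v)$ and $hx=r(fx,u,\rho x)$. Then $h$ maps $L$ into $B$, and $hv\preceq v$. For $t\in B$ we have $t\preceq ht$ and $ft\preceq ht$. Let $k=h^N$, where $N=|B|$. The $\preceq$-increasing sequence $t,ht,\ldots,h^Nt$ has a repetition, so $hkt\equiv kt$. Hence $fkt\preceq kt$.

If $u\preceq kt$, then $kt\in U$. Otherwise $(f,kt)$ is a counterexample, so that $B(u,kt)=B$. Then $v=r(v,u,kt)\succeq kt$, and $kt\in W$. Thus $k$ maps $B$ into $U\cup W$. Also $ku\equiv u$ and $kv\equiv v$.

Let $g_0x=r(fx,u,kx)$. Then $g_0^\dagger=u$ by Lemma~\ref{lem-maj}, and $g_0$ maps $L$ into $B$. For $t\in B$ we have $ft\preceq kt\preceq u$, so $g_0t\equiv kt$. Hence $g=g_0\rho$ has the required mapping properties. Since $\rho g_0=g_0$, the composition identity gives $g^\dagger=g_0(g_0^\dagger)=u$.

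\emph{Step 3. Let $u_0$ and $v_0$ be the $\le$-least elements of $U$ and $W$. There is a morphism $e$ retracting $L$ onto $\{u_0,v_0\}$ with $e^\dagger=u_0$.}

For $q\in\{r,m\}$, the function $(y,z)\mapsto\fix x.\,q(gx,y,z)$ is a morphism, so it preserves $\equiv$. It maps $B\times B$ into $B$, and by Lemma~\ref{lem-maj} it maps $(u,v)$ to $u$. Hence
\begin{equation}
\label{eq-U}
\fix x.\,q(gx,y,z)\in U\qquad\mbox{for all } y\in U,\ z\in W.
\end{equation}
Let $y\in U$ and $z\in W$. Since $r(gz,y,z)\preceq z$, the morphism $x\mapsto r(gx,y,z)$ and the element $z$ form a counterexample by (\ref{eq-U}). Its interval is included in $B(y,z)$. By minimality $B(y,z)=B$, so $y\wedge z$ is the $\le$-least element of $B$.

Now put $ex=m(gx,u_0,v_0)$. By what we have just shown, $ex=u_0$ if $gx\in U$, and $ex=v_0$ if $gx\in W$. So $e$ is a retraction onto $\{u_0,v_0\}$, and $e^\dagger=u_0$ by (\ref{eq-U}).

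\emph{Step 4. The contradiction.}

There is a path of $i$-steps from $v_0$ to $u_0$, and $e$ maps one of these steps to $(v_0,u_0)$. As $v_0\not\equiv u_0$, this step is $(c^0,c^1)$ for a cover $c$ of level $i$. We have $v_0\preceq c^0$, $c^1\preceq u_0$ and $c^1\not\preceq c^0$. Hence $\pi_cv_0=c^0$ and $\pi_cu_0=c^1$. Thus $(e\pi_c)(\pi_ce)=e$ and $(\pi_ce)(e\pi_c)=\pi_c$. By the composition identity,
$$e^\dagger=e\pi_c(\pi_c^\dagger)=ec^0=v_0,$$
contrary to Step 3.
\eop

{\sl Proof of Theorem~\ref{thm-finite}.}
Assume (i), and take the preorderings constructed above. Each $\approx_i$-class is a congruence class of a finite lattice, hence an interval $[a,b]$. By Proposition~\ref{prop-park}, $\fix x.(x\vee a)\wedge b$ is a $\sqsubseteq_i$-least element of it. With Lemma~\ref{lem-pre}, this shows that we have a finite stratification.

Let $fv\sqsubseteq v$ and $f^\dagger\approx_iv$. Then $fv\approx_if^\dagger\approx_iv$, so $fv\sqsubseteq_iv$. Proposition~\ref{prop-park} gives $f^\dagger\sqsubseteq_iv$. This proves (iii).

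To prove (ii), let $f\Delta=\Delta g$, $z=f^\dagger$ and $w=g^\dagger$. Suppose that $z\approx_i\Delta w$. Then $z\sqsubseteq_i\Delta w$, since $f$ fixes $\Delta w$. Let $p$ be a $\sqsubseteq_i$-least element of the $\approx_i$-class of $w$. The sequence $p,gp,g^2p,\ldots$ stays in this class and is $\sqsubseteq_i$-increasing, so $g^{N+1}p=_ig^Np$ for some $N$. By Proposition~\ref{prop-park}, and since $\Delta p\sqsubseteq_iz$,
$$\Delta w\sqsubseteq_i\Delta g^Np=f^N\Delta p\sqsubseteq_if^Nz=z.$$
Thus $z=_i\Delta w$. By induction on $i$ and W2, $z=\Delta w$.

Trivially (ii) implies (i). Finally, assume (iii). Let $z=(gf)^\dagger$ and $w=(fg)^\dagger$, so that $z\sqsubseteq gw$ and $w\sqsubseteq fz$. If $z\approx_igw$, then $fz\approx_iw$, and so $z\sqsubseteq_igw\sqsubseteq_igfz=z$. By induction, $z=gw$. For the double dagger identity we argue as in \cite{Es}. Let $gy=\fix x.f(x,y)$ and $z=\fix x.f(x,x)$. From $f(z,z)=z$ we get $gz\sqsubseteq z$, so $g^\dagger\sqsubseteq z$. From $f(g^\dagger,g^\dagger)=g^\dagger$ we get $z\sqsubseteq g^\dagger$.
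\eop

The strata in Theorem~\ref{thm-finite} need not be lattices. An example is given by Kleene's three truth values and the functions that are monotonic for the information order, with the least fixed point for that order. One further identity leads back to the models of \cite{ER}.

\begin{cor}
\label{cor-finite}
Let $\K$ be as in Theorem~\ref{thm-finite}. The following are equivalent for a Conway dagger on $\K$.
\begin{enumerate}
\item[(i)] $\fix x.(x\vee a)\wedge b=a$ whenever $a\le b$.
\item[(ii)] The objects can be made into transitive weak models so that the morphisms preserve all relations and the dagger is the stratified least fixed point.
\item[(iii)] The dagger is conservative.
\end{enumerate}
\end{cor}

{\sl Proof.}
Assume (i). The stratification constructed above satisfies W3, since the lattices are finite and $\vee,\wedge$ are morphisms. Moreover, $c^0<c^1$ for each cover. If $x\le y$ and $x\approx_iy$, then a maximal chain from $x$ to $y$ consists of covers of level at least $i$, hence of $i$-steps. So W4 holds, which proves (ii). Corollary~\ref{cor-agree} and Theorem~\ref{thm-weak} show that (ii) implies (iii). Clearly (iii) implies (i).
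\eop

\begin{remark}
{\rm
Theorem~\ref{thm-finite} fails if only $\vee$ is required to be a morphism. We adapt a four-element example of Conway \cite{Conway}. On the chain $0<1<2<3$, let $\sigma$ map $2$ to $3$ and fix the other elements. Consider the functions generated by $\vee$, $\sigma$ and the constants. The unary ones have the forms $c$, $c\vee x$ and $c\vee\sigma x$. Give them the daggers $c$, $c$ and $\sigma c\vee1$, respectively. The three forms coincide only when $c=3$, so this is well defined. A check of the cases verifies the Conway identities for a single recursion variable, and such an operation extends to a Conway dagger on the finite powers \cite{BE}. But $\id^\dagger=0$ and $\sigma^\dagger=1$, although both functions fix $0$ and $1$. So the dagger is not the least fixed point for any partial order.
}
\end{remark}

\section{The infinite-valued semantics}
\label{sec-V}

The truth values of \cite{RW} form the chain $V$,
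$$F_0<F_1<\cdots<F_\alpha<\cdots<0<\cdots<T_\alpha<\cdots<T_1<T_0\qquad(\alpha<\omega_1),$$
with the negation $\neg F_\alpha=T_{\alpha+1}$, $\neg T_\alpha=F_{\alpha+1}$, $\neg0=0$. Put $x\sqsubseteq_\alpha y$ if $x=y$, or if $x,y\in[F_\alpha,T_\alpha]$ and either $x\le y$ or $x,y\in[F_{\alpha+1},T_{\alpha+1}]$. This makes $V$ a transitive weak model on which $\neg$ is a morphism.

A \emph{program} $P$ is a countable set of clauses
$$z\leftarrow p_1,\ldots,p_k,\neg q_1,\ldots,\neg q_l$$
over a countable set $Z$ of atoms. Given a complete lattice $L$ with an antitonic function $n:L\to L$, define for $I,J\in L^Z$
$$\Phi^L_P(I,J)z=\bigvee\,(Ip_1\wedge\cdots\wedge Ip_k\wedge nJq_1\wedge\cdots\wedge nJq_l),$$
where the supremum ranges over the clauses with head $z$. This is a splitting of the immediate consequence function $f^L_P\,I=\Phi^L_P(I,I)$.

The infinite-valued model $M_P$ is the stratified least fixed point of $f^V_P$. Replacing each $F_\alpha$ by false, each $T_\alpha$ by true and $0$ by undefined turns $M_P$ into the well-founded model of $P$, see \cite{RW}.

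\begin{thm}
\label{thm-V}
Let $\K$ be a saturated lattice category with a conservative Conway dagger, and let $n:L\to L$ be an antitonic morphism. There is a function $h:V\to L$, depending only on $L$ and $n$, such that
$$(f^L_P)^\dagger=h\circ M_P$$
for every program $P$ over a set $Z$ for which $\K$ has the direct product $L^Z$.
\end{thm}

{\sl Proof.}
Let $a_0=\bot$, $b_0=\top$, $a_{\alpha+1}=nb_\alpha$ and $b_{\alpha+1}=na_\alpha$. At limit ordinals, take the supremum of the earlier $a_\alpha$ and the infimum of the earlier $b_\alpha$. By induction, the $a_\alpha$ increase, the $b_\alpha$ decrease, and $a_\alpha\le n^\dagger\le b_\alpha$. Define
$$hF_\alpha=a_\alpha,\qquad h0=n^\dagger,\qquad hT_\alpha=b_\alpha.$$
Then $h(\neg x)=nhx$. Being monotonic on a chain, and preserving $\bot$ and $\top$, the function $h$ preserves finite infima and suprema. It also preserves countable suprema, because a nonempty subset of $V$ with no greatest element consists of values $F_\alpha$. Hence
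$$h\circ\Phi^V_P(I,J)=\Phi^L_P(h\circ I,h\circ J).$$

By Corollary~\ref{cor-agree} and principle (B), $M_P$ is the least fixed point of $\Phi^V_P(-,M_P)$. Clause bodies are finite, so this function preserves suprema of $\omega$-chains. Thus $M_P$ is the supremum of its finite iterates from $\bot$. It follows that $h\circ M_P$ is a fixed point of $\Phi^L_P(-,h\circ M_P)$ and is the supremum of the finite iterates of that function from $\bot$. So $h\circ M_P$ is $\Phi^L_P$-stable, and (A) applies.
\eop

\begin{cor}
In the situation of Theorem~\ref{thm-V}, suppose that a fixed function from $L$ to the three truth values turns $(f^L_P)^\dagger$ into the well-founded model of $P$, for every finite program $P$. Then $L$ is infinite. If $\K$ has the countable direct powers of $L$ and this holds for every countable program, then $L$ contains a chain of order type $\omega_1$.
\end{cor}

{\sl Proof.}
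Let $\alpha$ be an even ordinal, finite in the first case and countable in the second. Consider the clauses $q_\beta\leftarrow\neg p_\beta$ and $p_{\beta+2}\leftarrow\neg q_\beta$ for even $\beta<\alpha$, the clauses $p_\lambda\leftarrow p_\beta$ for limit $\lambda\le\alpha$ and even $\beta<\lambda$, and $s\leftarrow\neg s$. Then $M_P$ gives $p_\alpha$ the value $F_\alpha$ and $s$ the value $0$. Their well-founded values differ, so $a_\alpha<n^\dagger\le b_{\alpha+1}$. If $a_{\alpha+2}=a_\alpha$, then $n$ exchanges $a_\alpha$ and $b_{\alpha+1}$, which Theorem~\ref{thm-main} excludes. Hence $a_\alpha<a_{\alpha+2}$ for all these $\alpha$.
\eop

\section{Conclusion}

For saturated lattice categories, we determined when the least fixed point operation extends to non-monotonic functions without losing its identities. The only obstruction is a flip, and the only extension is the ultimate well-founded fixed point. For categories consisting of all products of a set of lattices, the extension exists exactly when the category is stratified, provided that transitivity is not required. For lattice categories generated under finite products by finitely many finite lattices, the Conway identities alone force a stratification by preorderings.

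Over infinite lattices, our results do not classify the Conway daggers that are not conservative, nor the daggers of categories closed only under finite suprema and infima.

\end{document}
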